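\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mv}{\hat\mu_{MV}}
\begin{document}

\title{\bf Efficient Estimation for Non-Probability Samples with Known Overlap under a Logistic Participation Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A non-probability sample is often weighted with the help of a reference probability sample that records covariates only. Ang et al.\ (2026) showed that, for a Poisson reference sample, excluding the known overlap improves on two earlier pseudo-likelihood methods. We construct an estimator of the population mean that improves on theirs, assuming a correct logistic participation model, bounded regressors and fourth moments of the outcome. With non-vanishing sampling fractions, its asymptotic variance is no larger than that of any of the five methods they compare, for every reference design with a bounded design effect and a stable unbiased variance estimator. The comparison with their estimator extends to vanishing fractions, provided the non-probability sample size $n_B$ is of smaller order than the squared reference sample size. If frame totals also identify the participation model, the error is of order $n_B^{-1/2}$. Finally, for independent and identically distributed units, fixed sampling fractions and three classes of non-informative designs, we obtain the local asymptotic minimax bound over all estimators in closed form. The proposed estimator attains it without an outcome model.
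\end{abstract}

\section{Introduction}

Administrative files and volunteer panels can measure a variable of interest on many units, but the units select themselves. A standard remedy is to model the probability of participation, fit the model with the help of a reference probability sample, and form an Inverse Probability Weighted (IPW) estimator; see Wu (2022) for a review. The precision of the result depends on how the two samples are combined.

Chen et al.\ (2020) fitted the model by pseudo-likelihood (CLW), and Wang et al.\ (2021) by stacking the samples (ALP). Other methods use knowledge of which reference units are also participants. They include the weighted likelihood of Kim and Wang (2019), labelled KW, and the sample likelihood (SL) of Beaumont et al.\ (2024) and Kim and Kwon (2024). Leedy and Kim (2026) added calibration to SL and established double robustness.

Our starting point is the Overlap-Excluded (OE) estimator of Ang et al.\ (2026). Their main theorem gives its consistency and asymptotic variance for independent samples with non-vanishing sampling fractions. Under Poisson sampling this variance is at most those of CLW and KW, whereas their ranking against SL and ALP depends on the population. It is therefore natural to ask whether one estimator can be at least as good as all five, and how small the variance can be made.

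Efficiency bounds are known in neighbouring problems. Morikawa and Kim (2026) treat two overlapping samples under Poisson sampling, with the outcome observed in both and the covariates known for the whole population. Chiba and Morikawa (2026) treat a single complex sample with known inclusion probabilities, again with population covariates. Like Zhang (2005), they allow a random target such as the finite population mean. These bounds do not cover the present problem, in which the reference sample has no outcomes and the covariates are missing outside the two samples.

This paper proposes a Minimum Variance (MV) estimator and proves the following, under a correct logistic model and the conditions in Appendix \ref{app:cond}.
\begin{enumerate}
\item When a design-unbiased variance estimator is used, the asymptotic variance of MV is at most those of OE, CLW and ALP. The reference design need not be Poisson and may depend on the non-probability sample, and the sampling fractions may vanish. The same holds for KW and SL under the side conditions in Table \ref{tab:methods} (Theorem \ref{thm:main} and Corollary \ref{cor:dom}).
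\item If frame totals such as stratum counts identify the participation model, the size of the non-probability sample determines the rate of convergence, even when the reference sample is of smaller order (Corollary \ref{cor:rate}).
\item For independent and identically distributed units, fixed sampling fractions and the designs of Section \ref{sec:eff}, MV is asymptotically normal with an explicit variance. No estimator does better in the local minimax sense (Theorem \ref{thm:eff}).
\end{enumerate}

Several ingredients are borrowed. Augmented IPW estimators are due to Robins et al.\ (1994). Choosing coefficients to minimise an estimated variance is the principle behind Montanari (1987), Rubin and van der Laan (2008) and Cao et al.\ (2009). Chang and Kott (2008) fitted a response model using benchmark variables that differ from the model variables, and this is the mechanism behind the second result. Reducing a dependent design to a Poisson design by a conditional central limit theorem follows Chiba and Morikawa (2026). What we add is a family of estimators that contains the competing linearisations, a design-based analysis of its optimisation, and the bound itself.

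Section \ref{sec:setup} fixes notation. Section \ref{sec:mv} defines the estimator and compares it with the alternatives. Section \ref{sec:eff} gives the efficiency bound, Section \ref{sec:ex} works through two examples, and Section \ref{sec:conc} concludes. The theorems are proved in the appendices.

\section{Basic Setup}\label{sec:setup}

The population $\U$ has $N$ units, and the target is $\mu_y=N^{-1}\sum_\U y_i$. The outcome $y_i$ is recorded in the non-probability sample $B$ only. Covariates $x_i$ are recorded in $B$ and in the reference sample $A$. A frame variable $t_i=t(x_i)$, such as a stratum label, is known throughout $\U$. It may be constant, in which case only $N$ is known.

Let $\delta_i$ and $I_i$ indicate membership of $B$ and $A$. We assume:
\begin{itemize}
\item[\textbf{A1}] Given the population, the $\delta_i$ are independent with means $\pi_i=\pi_i(\theta_0)$, where $\pi_i(\theta)=\{1+\exp(-z_i^T\theta)\}^{-1}$, $z_i=z(x_i)\in\mathbb R^p$ and $p$ is fixed.
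\item[\textbf{A2}] The weights $d_i=1/P(i\in A\mid B)$ are known for $i\in A$.
\item[\textbf{A3}] The units in $A\cap B$ are identified in both samples.
\end{itemize}
We call the design \emph{independent} if the law of $A$ does not depend on $B$. Write
\[
R_i=I_id_i,\qquad r_i(\theta)=\frac{1-\pi_i(\theta)}{\pi_i(\theta)}=\exp(-z_i^T\theta),\qquad r_i=r_i(\theta_0).
\]
Let $n_A,n_B\le N$ be known, non-random nominal sample sizes, which matter only up to constant factors. Put
\[
n=\min(n_A,n_B),\qquad \kappa=(n/n_B)^{1/2},\qquad \zeta=n_B^{1/2}/n .
\]
In Section \ref{sec:mv} the population values are fixed, and $\theta_0$ may vary with $N$. The letters $c$ and $C$ denote positive constants that do not depend on $N$.

\section{Minimum Variance Estimation}\label{sec:mv}

Let $\tilde\theta$ maximise the OE pseudo-likelihood of Ang et al.\ (2026),
\[
\sum_B\log\pi_i(\theta)+\sum_{A\setminus B}d_i\log\{1-\pi_i(\theta)\},
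\]
and write $\tilde\pi_i=\pi_i(\tilde\theta)$ and $\tilde r_i=r_i(\tilde\theta)$.

An \emph{adjustment} is a quadruple $f=(k,g,h,\rho)$, where $k$ is a function of $t$ and $g,h,\rho$ are functions of $x$. We require $\rho=0$ unless the design is independent. Define
\[
e_i(f)=y_i-k_i-g_i-I_i\rho_i,\qquad v_i(f)=(1-\delta_i)g_i+\delta_ih_i,
\]
and consider the estimator
\begin{align}
T(f,\theta)=\frac1N\Bigl[&\sum_B\frac{e_i(f)}{\pi_i(\theta)}+\sum_\U k_i+\Bigl(\sum_Bg_i+\sum_{A\setminus B}d_ig_i\Bigr)\nonumber\\
&+\Bigl(\sum_{A\cap B}d_ih_i-\sum_Bh_i\Bigr)+\sum_A\rho_i\Bigr].\label{eq:T}
\end{align}
The total of $k$ comes from the frame, and that of $g$ from the dual-frame estimator of Kim and Tam (2021). The components $h$ and $\rho$ extract further information from the overlap. Rearranging gives
\begin{equation}\label{eq:L}
T(f,\theta_0)-\mu_y=L(f):=\frac1N\sum_\U\xi_i(f),\qquad
\xi_i(f)=\Bigl(\frac{\delta_i}{\pi_i}-1\Bigr)e_i(f)+(R_i-1)v_i(f).
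\end{equation}

Let $\hat V_d(v)$ be a quadratic form in $(v_i)_{i\in A}$. It is either \emph{design-unbiased}, meaning that $E\{\hat V_d(v)\mid B\}=\Var(N^{-1}\sum_Ad_iv_i\mid B)$, or it is the \emph{Poisson form} $N^{-2}\sum_Ad_i(d_i-1)v_i^2$. Set
\begin{align}
\hat Q(f)&=\frac1{N^2}\sum_B\frac{\tilde r_i}{\tilde\pi_i}e_i(f)^2+\hat V_d\{v(f)\}+\frac2{N^2}\sum_A(d_i-1)(1-\tilde\pi_i)\rho_i(g_i-h_i),\label{eq:Q}\\
\hat M(f)&=\frac1N\sum_B\tilde r_iz_ie_i(f).\nonumber
\end{align}
For non-random $f$, let $Q(f)$ and $M(f)$ be the expectations of these expressions with $\theta_0$ in place of $\tilde\theta$. Lemma \ref{lem:var} shows that $Q(f)=\Var L(f)$ when $\hat V_d$ is design-unbiased. The vector $-\hat M(f)$ is the derivative of $T(f,\theta)$ at $\tilde\theta$, so setting it to zero removes the first-order effect of estimating $\theta$.

Choose a \emph{dictionary} of adjustments $f_1,\dots,f_K$, which may depend on $\theta$ and are scaled as in condition \textbf{C6}. Write $f_\beta(\theta)=\sum_j\beta_jf_j(\theta)$ and $f_\beta=f_\beta(\theta_0)$. For a small $\eps>0$, the MV estimator is $\mv=T(\hat f,\tilde\theta)$, where $\hat f=f_{\hat\beta}(\tilde\theta)$ and
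\begin{equation}\label{eq:prog}
\hat\beta\ \text{ minimises }\ \hat Q\{f_\beta(\tilde\theta)\}+\frac{\eps}{n_B}\|\beta\|^2\quad\text{subject to}\quad\hat M\{f_\beta(\tilde\theta)\}=0.
\end{equation}
The estimator is defined arbitrarily if $\tilde\theta$ or $\hat\beta$ does not exist uniquely.

\begin{remark}
Problem \eqref{eq:prog} reduces to one linear system, whose solution is linear in $(y_i)_{i\in B}$. Hence $\mv$ is a weighted sum over $B$, and the same weights serve every outcome.
\end{remark}

\subsection{Consistency and variance of the MV estimator}

Define
\begin{equation}\label{eq:sigma}
\sigma_N^2=\min\Bigl\{Q(f_\beta)+\frac{\eps}{n_B}(1+\|\beta\|^2):\ M(f_\beta)=0\Bigr\}.
\end{equation}
Let $\beta^\circ$ be the minimiser and $f^\circ=f_{\beta^\circ}$.

\begin{theorem}\label{thm:main}
Assume \textbf{A1}--\textbf{A3} and conditions \textbf{C1}--\textbf{C6} of Appendix \ref{app:cond}. With probability tending to one, \eqref{eq:prog} has a unique solution. Moreover $\sigma_N^2=O(1/n)$,
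\[
\mv-\mu_y=L(f^\circ)+o_p(\sigma_N)=O_p(\sigma_N),\qquad \hat Q(\hat f)=Q(f^\circ)+o_p(\sigma_N^2),
\]
and $EL(f^\circ)=0$. If $\hat V_d$ is design-unbiased, then $\Var L(f^\circ)=Q(f^\circ)\le\sigma_N^2$.
\end{theorem}

The proof is in Appendix \ref{app:main}. As in Ang et al.\ (2026), the \emph{asymptotic variance} of an estimator means the variance of its linear term, here $\Var L(f^\circ)$.

\subsection{Comparison with alternative methods}

Each competing method uses the ratio $\sum_B\hat\pi_i^{-1}y_i/\sum_B\hat\pi_i^{-1}$. With a logistic model for $\pi_i$, its score equation can be written as
\begin{equation}\label{eq:score}
\sum_\U\bigl[(\delta_i-\pi_i)q_i-(R_i-1)\{(1-\delta_i)\pi_iq_i+\delta_i\lambda_i\}\bigr]z_i=0,
\end{equation}
where $\pi_i,q_i,\lambda_i$ are evaluated at $\theta$. Table \ref{tab:methods} lists the factors. The row OE-EM is the fixed point of the iteration that Ang et al.\ (2026) propose for unknown overlap.

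\begin{table}[ht]
\centering
\caption{Factors in the score equation \eqref{eq:score}}\label{tab:methods}
\begin{tabular}{lccl}
\toprule
Method & $q_i$ & $\lambda_i$ & Side condition for Corollary \ref{cor:dom}\\
\midrule
OE & $1$ & $0$ & none\\
CLW & $1$ & $\pi_i$ & none\\
ALP & $(1-\pi_i)/(1+\pi_i)$ & $\pi_iq_i$ & none\\
OE-EM & $1-\pi_i$ & $\pi_iq_i$ & none\\
KW & $1$ & $-(1-\pi_i)$ & $n_B\ge cN$\\
SL & $(n_B/n)\phi_i$ & $0$ & $d_i=d(x_i)$ known, $d_i\ge cN/n_A$\\
\bottomrule
\end{tabular}

\smallskip
{\small Note: $\phi_i=\{1+(d_i-1)\pi_i\}^{-1}$.}
\end{table}

The expected derivative of \eqref{eq:score} is $-\sum_\U\pi_i(1-\pi_i)q_iz_iz_i^T$. That of $\sum_B(y_i-\mu_y)/\pi_i(\theta)$ is $-\sum_\U(1-\pi_i)(y_i-\mu_y)z_i^T$. The usual Taylor linearisation of the IPW estimator is therefore $L(f^{q,\lambda})$, where
\begin{align*}
f^{q,\lambda}&=(\mu_y,\ \pi q\,z^T\gamma,\ \lambda z^T\gamma,\ 0),\\
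\gamma&=\Bigl\{\sum_\U\pi_i(1-\pi_i)q_iz_iz_i^T\Bigr\}^{-1}\sum_\U(1-\pi_i)(y_i-\mu_y)z_i .
\end{align*}
For an independent design, conditioning on $A$ shows that $\Var L(f^{1,0})$ is exactly the variance in Theorem 1 of Ang et al.\ (2026).

\begin{corollary}\label{cor:dom}
Assume the conditions of Theorem \ref{thm:main}, with $\hat V_d$ design-unbiased. Take any method in Table \ref{tab:methods} whose side condition holds. If the dictionary contains $(1,0,0,0)$ and $\kappa(N/n_B)(0,\pi qz_l,\lambda z_l,0)$ for each coordinate $z_l$ of $z$, then
\[
\Var L(f^\circ)\le\Var L(f^{q,\lambda})+o(1/n).
\]
A single dictionary of bounded size achieves this for all such methods at once.
\end{corollary}

\begin{proof}
In each row, $c\le q_i\le C$ and $|\lambda_i|\le C\pi_i$, and the stated elements satisfy \textbf{C6}. The definition of $\gamma$ says that $M(f^{q,\lambda})=0$. Since $\mu_y=O(1)$ and $\gamma=O(N/n_B)$, we have $f^{q,\lambda}=f_\beta$ with $\|\beta\|=O(1/\kappa)$. Its penalty in \eqref{eq:sigma} is $O(\eps/n)$, and $\eps\to0$.
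\end{proof}

\begin{corollary}\label{cor:rate}
Assume the conditions of Theorem \ref{thm:main}. Suppose the dictionary contains $(k^{(l)},0,0,0)$, $l=1,\dots,p$, and the singular values of $N^{-1}\sum_\U(1-\pi_i)z_i(k_i^{(1)},\dots,k_i^{(p)})$ are at least $c$. Then $\mv-\mu_y=O_p(n_B^{-1/2})$.
\end{corollary}

\begin{proof}
A combination of these elements with bounded coefficients solves $M(f)=0$. It has $Q(f)=N^{-2}\sum_\U r_i(y_i-k_i)^2=O(1/n_B)$, so $\sigma_N^2=O(1/n_B)$.
\end{proof}

\section{The Efficiency Bound}\label{sec:eff}

To compare MV with arbitrary estimators, we now let the population be random. The units $(x_i,y_i,\delta_i)$ are independent draws from a law that satisfies \textbf{A1} and does not depend on $N$. We assume that $x$ is a Euclidean vector, $z$ is bounded, $E(zz^T)$ is nonsingular and $Ey^4<\infty$. The law of $(x,y)$ is otherwise unrestricted. The weights satisfy $1+c\le d_i\le C$, and we take $n_A=n_B=N$. The reference design is of one of three types.
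\begin{itemize}
\item[\textbf{D1}] \emph{Poisson sampling, with weights seen in $A$ only.} The weight $d_i$ is drawn together with the unit. It is independent of $(y_i,\delta_i)$ given $x_i$, with unknown conditional law.
\item[\textbf{D2}] \emph{Poisson sampling given $B$, with known weights} $d_i=d(x_i,\delta_i)$.
\item[\textbf{D3}] \emph{Complex sampling from the frame.} The sample is drawn by any known rule that satisfies \textbf{C3} and uses only $(t_i,\delta_i,\delta_ix_i,\delta_iy_i)_{i\in\U}$. Each $d_i$ is determined by $t_1,\dots,t_N$ and $\delta_i$. For some function $d$, $\max_i|d_i-d(t_i,\delta_i)|\to0$ almost surely, uniformly over the values of the $\delta_i$.
\end{itemize}
Type \textbf{D3} includes stratified simple random sampling with finitely many strata recorded in $t$ and convergent sampling fractions.

Under \textbf{D1}, put $\bar d=E(d\mid x)$ and $\alpha=E(1/d\mid x)$. Under \textbf{D2} and \textbf{D3}, put $\bar d=d(\cdot,0)$ and $\alpha=1/\bar d$. Let $m=E(y\mid x)$ and $u=\pi z$, and define $\omega=\omega(x)$ by
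\begin{equation}\label{eq:omega}
\frac1\omega=\frac1{r(1-\alpha)}+\frac1{\bar d-1}.
\end{equation}
For a function $a$ of $x$, let $a_\perp=a-E(\omega a\mid t)/E(\omega\mid t)$ be the part of $a$ not explained by the frame. Set
\[
\psi=E(\omega m_\perp u_\perp),\qquad J=E(ruu^T)-E(\omega u_\perp u_\perp^T).
\]
Since $E(\omega u_\perp u_\perp^T)\preceq E(\omega uu^T)$ and $\omega\le r(1-\alpha)$, we have $J\succeq E(r\alpha uu^T)\succ0$. The bound is
\begin{equation}\label{eq:bound}
V_*=E\{r\Var(y\mid x)\}+E(\omega m_\perp^2)+\psi^TJ^{-1}\psi .
\end{equation}
The three terms are the costs of missing outcomes, of missing covariates and of not knowing $\theta_0$. When $t=x$ only the first remains, and it has the form of the bound of Godambe and Joshi (1965).

The \emph{population values} of a unit are $(x,y)$, together with $d$ under \textbf{D1}. A \emph{smooth path} is a family of laws in the model, indexed by $\tau$ near $0$, with $\theta$ linear in $\tau$ and the law of the population values differentiable in quadratic mean at $\tau=0$. It passes through the true law at $\tau=0$. We write $P_{N,s}$ for the joint law of the population and both samples when $\tau=s/\sqrt N$.

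\begin{theorem}\label{thm:eff}
Assume the model of this section, with a design of type \textbf{D1}, \textbf{D2} or \textbf{D3}.

(a) Use the Poisson form of $\hat V_d$. Let the dictionary satisfy \textbf{C6} and consist of the first $K\to\infty$ terms of a fixed sequence whose span at $\theta_0$ is dense among the square-integrable adjustments (with $\rho=0$ under \textbf{D2} and \textbf{D3}). Then, under $P_{N,s}$ for every smooth path and every $s$,
\[
\sqrt N(\mv-\mu_y)\overset d\to\mathcal N(0,V_*),\qquad N\hat Q(\hat f)\overset p\to V_* .
\]

(b) There is a smooth path such that, for every sequence of estimators $T_N$ and every bounded, continuous, even loss $\ell\ge0$ that is nondecreasing on $[0,\infty)$,
\[
\lim_{s_0\to\infty}\liminf_{N\to\infty}\sup_{|s|\le s_0}E_{N,s}\,\ell\{\sqrt N(T_N-\mu_y)\}\ \ge\ E\,\ell\{\mathcal N(0,V_*)\}.
\]
\end{theorem}

The proof is in Appendix \ref{app:eff}. No smoothness of $m$ or $\omega$ is required. For example, one may supplement the elements required by \textbf{C6} with indicators of rational rectangles in each component, and take $K=\lfloor N^{1/8}\rfloor$ and $\eps=N^{-1/8}$. If $V_*>0$, then $\mv\pm1.96\,\hat Q(\hat f)^{1/2}$ is an asymptotic 95\% interval, and it needs no joint inclusion probabilities.

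In the Poisson setting where Ang et al.\ (2026) make their comparisons, the improvement is strict outside a finite-dimensional set of regression functions.

\begin{corollary}\label{cor:strict}
Under \textbf{D2} with $d_i=d(x_i)$, each method in Table \ref{tab:methods} has $\lim N\Var L(f^{q,\lambda})>V_*$ almost surely, unless $m-Ey$ lies in the span of the $2p$ functions $\pi z_l$ and $\pi qz_l/\phi$.
\end{corollary}

\section{Two Worked Examples}\label{sec:ex}

In both examples $\theta_0=0$, so $\pi=1/2$, and the reference sampling fraction is $a$. Then $\omega=(1-a)/(1+a)$.

\emph{Poisson sampling with only $N$ known.} Let $y=m(x)$ have variance $1$ and be uncorrelated with $z$. Then $\gamma\to0$ and $\psi=0$. Every method in Table \ref{tab:methods} has limiting scaled variance $1$, whereas $V_*=(1-a)/(1+a)$.

\emph{Stratified sampling.} Let $x=(t,t')$ consist of two independent fair signs. Put $y=t+\eta t'$ with $\eta>0$, and $z=(1,t+\eta t')^T$. Draw a simple random sample with fraction $a$ from each of the strata $t=\pm1$.

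For every method in Table \ref{tab:methods}, $g_i=y_i-\mu_y$ and $e_i=0$, while $h$ equals $0$, $g$ or $-g$. The scaled variance is thus asymptotic to $(1-a)/a$ times the within-stratum variance of $v$. For the bound, $m_\perp=\eta t'$, $\psi=(0,\omega\eta^2/2)^T$ and $J=\operatorname{diag}(1,1+\eta^2-\omega\eta^2)/4$. Table \ref{tab:ex} gives the results.

\begin{table}[ht]
\centering
\caption{Limit of $N$ times the asymptotic variance in the stratified example}\label{tab:ex}
\begin{tabular}{lcr}
\toprule
Method & Formula & $\eta=1,\ a=0.02$\\
\midrule
KW & $(1-a)(1+\eta^2)/a$ & 98.00\\
CLW, ALP, OE-EM & $(1-a)\eta^2/a$ & 49.00\\
OE, SL & $(1-a)(1+2\eta^2)/(4a)$ & 36.75\\
MV & $(1-a)\eta^2(1+\eta^2)/(1+a+2a\eta^2)$ & 1.85\\
\bottomrule
\end{tabular}
\end{table}

OE is worse than CLW when $\eta^2<1/2$, so their ordering under Poisson sampling does not carry over to stratified designs. As $a\to0$, the ratio of each competing variance in the table to $V_*$ diverges. In that limit $V_*$ tends to $\eta^2(1+\eta^2)$, the variance obtained by calibrating to the stratum counts alone in the manner of Chang and Kott (2008). For every $a>0$, $V_*$ is strictly smaller than this value. The counts require no extra data here, since they are the sums of the reference weights within strata.

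\section{Concluding Remarks}\label{sec:conc}

The existing estimators correspond to particular adjustments in the family \eqref{eq:T}. Optimising over the family removes the need to choose among them. Under the model of Section \ref{sec:eff}, it also leaves no room for a first-order improvement in the local minimax sense.

The results have limits. They rely on the logistic model, and we make no claim of double robustness. We assume bounded regressors, fourth moments of $y$ and design conditions that Ang et al.\ (2026) do not list. Normality and the lower bound are proved only in the model of Section \ref{sec:eff}, which excludes vanishing sampling fractions, take-all strata and correlated units. Theorem \ref{thm:main} allows all three. Finally, the MV weights can be negative, and we have not studied the choice of $K$ and $\eps$ in finite samples.

\appendix
\section{Appendices}

\subsection{Regularity Conditions}\label{app:cond}

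\begin{itemize}
\item[\textbf{C1}] $\zeta\to0$. Equivalently, $n_B\to\infty$ and $n_B/n_A^2\to0$.
\item[\textbf{C2}] $cn_B/N\le\pi_i\le\min(Cn_B/N,1-c)$ and $d_i\le CN/n_A$.
\item[\textbf{C3}] $\Var(\sum_\U I_ia_i\mid B)\le C\sum_\U\Var(I_i\mid B)a_i^2$ for all real $a_1,\dots,a_N$.
\item[\textbf{C4}] $\|z_i\|\le C$, $N^{-1}\sum_\U z_iz_i^T\succeq c\,\Id$ and $N^{-1}\sum_\U y_i^4\le C$.
\item[\textbf{C5}] $E\sup_{\|v\|_\infty\le1}|\hat V_d(v)|\le C/n$. Also $\Var\hat V_d(v)\le C/n^3$ whenever $v_i=(1-\delta_i)g_i+\delta_ih_i$ with non-random $|g_i|,|h_i|\le1$.
\item[\textbf{C6}] Each dictionary element is either $(k,0,0,0)$, with $k$ free of $\theta$, or $\kappa(0,g,h,\rho)$. The functions $k,g,h,\rho$ and their first two $\theta$-derivatives are bounded by $C$ on $\|\theta-\theta_0\|\le1$. The dictionary contains $\kappa(0,z_l,0,0)$, $l=1,\dots,p$. Finally, $\eps\to0$ and $K^2\zeta\eps^{-3/2}\to0$.
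\end{itemize}

Condition \textbf{C3} bounds the design effect. It holds with $C=2$ if the indicators are pairwise nonpositively correlated given $B$. Indeed, if $\Delta$ is their covariance matrix, then $|a|^T\Delta|a|\ge0$ gives $\sum_{i\ne j}|\Delta_{ij}a_ia_j|\le\sum_i\Delta_{ii}a_i^2$. By Cauchy--Schwarz, \textbf{C3} also holds when such a design selects clusters of bounded size.

Given \textbf{C2} and \textbf{C3}, the Poisson form satisfies \textbf{C5} whenever $d_i$ depends on $B$ only through $\delta_i$. Its supremum has mean at most $C/n_A$, and its variance given $B$ is at most $C/n_A^3$. Its mean given $B$ is a sum of $N$ independent terms, each bounded by $C/(Nn_A)$.

Condition \textbf{C5} also holds for the usual unbiased estimator under an independent stratified simple random sample with stratum sample sizes $n_j\ge2$. This estimator is $\sum_ja_js_j^2$ with $0\le a_j\le W_j^2/n_j$, where $W_j$ is the population share of stratum $j$ and $W_j/n_j\le C/n_A$. The sample variances $s_j^2$ are bounded and independent, with variances at most $C/n_j$. Hence $\sum_ja_j\le C/n_A$ and $\Var\hat V_d\le C\sum_jW_j^4/n_j^3\le C/n_A^3$. Applied to cluster totals, the same argument covers stratified samples of clusters of bounded size.

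\subsection{Consistency and Variance Derivations}\label{app:main}

\begin{lemma}\label{lem:var}
For non-random $f$, $EL(f)=0$. If $\hat V_d$ is design-unbiased, then $Q(f)=\Var L(f)$. For the Poisson form, $Q(f)$ is the variance that $L(f)$ would have under Poisson sampling given $B$ with the same weights, and $\Var L(f)\le CQ(f)$.
\end{lemma}

\begin{proof}
Both parts of $\xi_i$ in \eqref{eq:L} have mean zero. Their sums over $\U$ have variances $\sum_\U r_iEe_i^2$ and $E\Var(\sum_Ad_iv_i\mid B)$. If $\rho=0$, the first sum is determined by $B$ and the second is centred given $B$, so they are uncorrelated. For an independent design their covariance is
\[
\sum_{i,j}E\Bigl\{\Bigl(\frac{\delta_i}{\pi_i}-1\Bigr)v_j\Bigr\}E\{e_i(R_j-1)\}=\sum_i(1-\pi_i)(g_i-h_i)\rho_iE\{I_i(d_i-1)\}.
\]
Comparison with \eqref{eq:Q} proves the two descriptions of $Q$.

If $\rho=0$, the inequality follows directly from \textbf{C3}. For an independent design, $E\Var(L\mid A)$ depends on the design only through the $d_i$. Condition \textbf{C3} then applies to $E(L\mid A)=N^{-1}\sum_\U(R_i-1)\{(1-\pi_i)g_i+\pi_ih_i\}$.
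\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $a_i,a_i'$ be non-random, with $a_i'=0$ unless the design is independent. Let $|v_i|\le1$ be determined by $B$. Conditioning on $B$ and using \textbf{C2} and \textbf{C3} gives
\begin{align}
\Var\Bigl\{\frac1N\sum_\U\frac{\delta_i}{\pi_i}(a_i+I_ia_i')\Bigr\}&\le\frac C{n_BN}\sum_\U(a_i^2+a_i'^2),\label{eq:b1}\\
E\Bigl\{\frac1N\sum_\U(R_i-1)v_i\Bigr\}^2&\le\frac C{n_A}.\label{eq:b2}
\end{align}
By \textbf{C2} and \textbf{C4}, some $f=(0,z^T\gamma,0,0)$ with bounded $\gamma$ solves $M(f)=0$. It has $Q(f)=O(1/n)$ and $\|\beta\|=O(1/\kappa)$. Thus \eqref{eq:sigma} is feasible and $\sigma_N^2=O(1/n)$.

\emph{Step 1: the preliminary estimator.} Divide the OE log-likelihood by $n_B$. Its gradient at $\theta_0$ is
\[
n_B^{-1}\sum_\U\{\delta_i-\pi_i-(R_i-1)(1-\delta_i)\pi_i\}z_i=O_p(n^{-1/2}).
\]
Its negative Hessian there is $n_B^{-1}\sum_\U\{\delta_i+(1-\delta_i)R_i\}\pi_i(1-\pi_i)z_iz_i^T$. By \eqref{eq:b2}, this is at least $c\,\Id$ with probability tending to one. On the unit ball around $\theta_0$, each $\pi_i(1-\pi_i)$ changes by a bounded factor, so the lower bound persists there with a smaller $c$. Concavity gives a unique maximiser with $\tilde\theta-\theta_0=O_p(n^{-1/2})$.

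\emph{Step 2: the criterion and the constraint.} Write $\bar\beta=(1,\beta^T)^T$. Define symmetric matrices $\hat H,H$ and matrices $\hat P,P$ by
\begin{align*}
n_B\hat Q\{f_\beta(\tilde\theta)\}&=\bar\beta^T\hat H\bar\beta,& \hat M\{f_\beta(\tilde\theta)\}&=\hat P\bar\beta,\\
n_BQ(f_\beta)&=\bar\beta^TH\bar\beta,& M(f_\beta)&=P\bar\beta .
\end{align*}
By Lemma \ref{lem:var}, $H\succeq0$.

First replace $\tilde\theta$ by $\theta_0$. Every entry of $\hat H$ and $\hat P$ then has bounded mean and variance at most $C/n$. For $\hat P$ and the first term of \eqref{eq:Q}, this follows from \eqref{eq:b1}, \textbf{C4} and $n_Br_i/N\le C$. For the second term it follows from \textbf{C5} by polarisation, because $|v_i(f_j)|\le C\kappa$ and $n_B\kappa^2=n$. For the third it follows from \eqref{eq:b2}, because $I_i(d_i-1)=R_i(1-1/d_i)$ and $d_i$ is non-random when $\rho\ne0$.

On the unit ball around $\theta_0$, all entries are Lipschitz in $\theta$ with the common constant $C\Gamma$, where
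\[
\Gamma=1+\frac1N\sum_\U\Bigl\{\frac{\delta_i}{\pi_i}(1+y_i^2)+R_i\Bigr\}+n\sup_{\|v\|_\infty\le1}|\hat V_d(v)|=O_p(1).
\]
Bounding operator norms by Frobenius norms, we obtain
\[
\|H\|\le CK,\qquad\|\hat H-H\|=O_p(Kn^{-1/2}),\qquad\|\hat P-P\|=O_p(K^{1/2}n^{-1/2}).
\]

\emph{Step 3: stability of the minimiser.} Let $\Pi$ embed $\mathbb R^p$ into the coordinates of the elements $\kappa(0,z_l,0,0)$. Then $\hat P\Pi=-\kappa N^{-1}\sum_B\tilde r_iz_iz_i^T$, so $\|(\hat P\Pi)^{-1}\|=O_p(1/\kappa)$. Put
\[
\Lambda=\Id-\Pi(\hat P\Pi)^{-1}(\hat P-P).
\]
This matrix preserves the leading coordinate, satisfies $\hat P\Lambda=P$, and has $\|\Lambda-\Id\|=O_p(K^{1/2}\zeta)$. With probability tending to one, it therefore maps the affine set $\mathcal A=\{\bar\beta:P\bar\beta=0\}$ bijectively onto the feasible set of \eqref{eq:prog}.

Let $F=H+\eps\,\Id$ and $\hat F=\Lambda^T(\hat H+\eps\,\Id)\Lambda$. Since $n^{-1/2}\le\zeta$, we have $\|\hat F-F\|=O_p(K^{3/2}\zeta)=o_p(\eps)$. Thus $\hat F\succeq(\eps/2)\Id$ with probability tending to one. The solution of \eqref{eq:prog} is then unique and satisfies $(1,\hat\beta^T)^T=\Lambda\hat a$, where $\hat a$ minimises $a^T\hat Fa$ on $\mathcal A$.

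With $\Delta=\hat a-\bar\beta^\circ$, the two first-order conditions give $\Delta^T\hat F\hat a=0=\Delta^TF\bar\beta^\circ$. Hence $\Delta^T\hat F\Delta=\Delta^T(F-\hat F)\bar\beta^\circ$, and $\|\Delta\|\le2\|\hat F-F\|\,\|\bar\beta^\circ\|/\eps$. Together with \eqref{eq:sigma}, this yields
\begin{equation}\label{eq:stab}
\|\hat\beta-\beta^\circ\|=O_p(K^{3/2}\zeta/\eps)\|\bar\beta^\circ\|,\qquad\|\bar\beta^\circ\|\le(n_B/\eps)^{1/2}\sigma_N .
\end{equation}

\emph{Step 4: the expansion.} We have $r_i=\tilde r_i\exp\{z_i^T(\tilde\theta-\theta_0)\}$ and $\hat M(\hat f)=0$. The term linear in $\tilde\theta-\theta_0$ therefore vanishes in
\[
\mv-\mu_y-L(\hat f)=\frac1N\sum_B(\tilde r_i-r_i)e_i(\hat f)=O_p(K^{1/2}/n)\|\bar\beta^\circ\|.
\]
Write $L\{f_\beta(\theta)\}=L(0)+\beta^TZ(\theta)$. By the variance formulae in the proof of Lemma \ref{lem:var} and by \eqref{eq:b2}, each $Z_j(\theta_0)$ and its gradient have second moments at most $C(1/n_B+\kappa^2/n_A)\le C/n_B$. The second derivatives are bounded by $C\Gamma$. Hence
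\[
\|Z(\theta_0)\|=O_p\{(K/n_B)^{1/2}\},\qquad\|Z(\tilde\theta)-Z(\theta_0)\|=O_p(K^{1/2}/n).
\]
Combining these bounds with \eqref{eq:stab} gives
\[
\mv-\mu_y-L(f^\circ)=O_p(K^2\zeta\eps^{-3/2})\,\sigma_N=o_p(\sigma_N).
\]
Lemma \ref{lem:var} gives $L(f^\circ)=O_p(\sigma_N)$ and the statements about its mean and variance.

Finally, \eqref{eq:stab} implies $\|\hat H-H\|(1+\|\hat\beta\|^2)=o_p(n_B\sigma_N^2)$ and $\|H\|\,\|\hat\beta-\beta^\circ\|^2=o_p(n_B\sigma_N^2)$. Since $H\succeq0$ and $\bar\beta^{\circ T}H\bar\beta^\circ\le n_B\sigma_N^2$, Cauchy--Schwarz gives $\hat Q(\hat f)-Q(f^\circ)=o_p(\sigma_N^2)$.
\end{proof}

\subsection{Derivation of the Efficiency Bound}\label{app:eff}

The data are $O=(O_1,\dots,O_N)$, where $O_i=(t_i,\delta_i,I_i,I_id_i,\max(\delta_i,I_i)x_i,\delta_iy_i)$. Let $\mathcal P_i$ denote the population values of unit $i$. Expectations for a single unit are taken with $I\sim\text{Bernoulli}(1/d)$. Under \textbf{D3}, the variables $\xi_i$ and $O_i$ in this appendix use the limiting weight $d(t_i,\delta_i)$, while $L$ and $Q$ keep the actual weights. This does not change the information in $O$.

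Define
\[
b=J^{-1}\psi,\qquad w=m_\perp+b^Tu_\perp,\qquad k^*=m+b^Tu-w,\qquad G=\frac{\omega w}{\bar d-1}.
\]
These functions are square-integrable, $k^*$ depends only on $t$, and by \eqref{eq:omega}
\begin{equation}\label{eq:foc}
E(\omega w\mid t)=0,\qquad(\bar d-1)G=r(1-\alpha)(w-G)=\omega w .
\end{equation}
Under \textbf{D1} let $f^*=(k^*,G,G,w-G)$. Under \textbf{D2} and \textbf{D3} let $f^*=(k^*,\phi w,0,0)$, where $\phi=\{1+(\bar d-1)\pi\}^{-1}$. Put $\xi^*=\xi(f^*)$ and $M_\infty(f)=E\{(1-\pi)ze(f)\}$. The least favourable score will be
\[
S=S_1+S_2-(\delta-\pi)b^Tz,\qquad S_1=r(y-m)+\omega w,
\]
where $S_2=(d-\bar d)G$ under \textbf{D1} and $S_2=0$ otherwise.

\begin{lemma}\label{lem:alg}
We have $M_\infty(f^*)=0$, $E\xi^{*2}=V_*$ and $E(\xi_i^*\mid O_i)=E(S_i\mid O_i)$. For every square-integrable adjustment $f$, with $\rho=0$ under \textbf{D2} and \textbf{D3},
\begin{equation}\label{eq:orth}
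E[\xi^*\{\xi(f)-\xi^*\}]=-b^TM_\infty(f).
\end{equation}
\end{lemma}

\begin{proof}
Under \textbf{D1},
\begin{equation}\label{eq:xistar}
\xi^*=\Bigl(\frac\delta\pi-1\Bigr)\{y-m-b^Tu+(1-I)(w-G)\}+(R-1)G .
\end{equation}
Since $(1-\pi)z=ru$, \eqref{eq:foc} gives $M_\infty(f^*)=E(\omega wu)-E(ruu^T)b=\psi-Jb=0$. The two parts of \eqref{eq:xistar} are uncorrelated. Using \eqref{eq:foc} and then $E(\omega wu)=E(ruu^T)b$,
\begin{align*}
E\xi^{*2}-E\{r\Var(y\mid x)\}&=b^TE(ruu^T)b-2b^TE(\omega wu)+E(\omega w^2)\\
&=E(\omega m_\perp^2)+2b^T\psi-b^TJb .
\end{align*}
As $b=J^{-1}\psi$, this proves $E\xi^{*2}=V_*$.

Next, $S=r(y-m)+(d-1)G-(\delta-\pi)b^Tz$, so
\[
S-\xi^*=\frac{(1-\delta)(y-m)}\pi+(1-I)\Bigl\{dG-\Bigl(\frac\delta\pi-1\Bigr)(w-G)\Bigr\}.
\]
The first term is centred given the unit's data, because $y$ is unseen when $\delta=0$ and is independent of $(d,\delta,I)$ given $x$. The second term vanishes when $I=1$. By \eqref{eq:foc}, its mean given $(x,y,\delta)$ is
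\[
\omega w\Bigl\{1-\frac1r\Bigl(\frac\delta\pi-1\Bigr)\Bigr\}=\frac{(1-\delta)\omega w}{1-\pi}.
\]
This is zero for $\delta=1$, which handles the units in $B\setminus A$. It also has mean zero given $t$, which handles the units in neither sample. Hence $E(S_i-\xi_i^*\mid O_i)=0$.

For \textbf{D2} and \textbf{D3}, put $d=\bar d=1/\alpha$ in \eqref{eq:xistar}. Then $G=(1-\pi)\phi w$ and $w-G=\pi\bar d\phi w$. Expression \eqref{eq:xistar} becomes $r(y-k^*-\phi w)$ when $\delta=1$, and $k^*-y+I\bar d\phi w$ when $\delta=0$. This is $\xi(k^*,\phi w,0,0)$. It involves $I$ only through $(1-\delta)I$, and it equals $S$ when $\delta=1$. The three identities therefore hold whatever the sampling rate of participants.

Finally, \eqref{eq:L} gives
\begin{equation}\label{eq:scores}
E\{\xi(f)\mid\mathcal P\}=0,\qquad E\{(\delta-\pi)z\,\xi(f)\}=M_\infty(f),
\end{equation}
so $E\{S\xi(f)\}=-b^TM_\infty(f)$. By \eqref{eq:T}, $y_i+\xi_i(f)$ is a function of $O_i$, and hence so is $\xi_i(f)-\xi_i^*$. We may thus replace the first factor $\xi^*$ in \eqref{eq:orth} by $S$, which proves it.
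\end{proof}

\begin{lemma}\label{lem:clt}
Let $W$ be a vector of centred square-integrable functions of $(\mathcal P,\delta)$ with first coordinate $S$, and let $\Xi=(\xi^*,W^T)^T$. Write $N^{-1/2}\sum_\U\Xi_i=X_N+Y_N$, where $X_N=N^{-1/2}\sum_\U E(\Xi_i\mid O_i)$. Then $X_N\overset d\to\mathcal N(0,\Var E(\Xi_1\mid O_1))$. The conditional characteristic function of $Y_N$ given $O$ converges in probability to that of $\mathcal N(0,E\Var(\Xi_1\mid O_1))$.
\end{lemma}

\begin{proof}
For integrable $F$ we have $N^{-1}\sum_\U F(O_i)\overset p\to EF(O_1)$. To see this, write $F=F_0+IF_1$, with $F_0,F_1$ integrable functions of $(\mathcal P,\delta)$. Truncate $F_1$, use \textbf{C3} to replace $I_i$ by $1/d_i$, and apply the ordinary law of large numbers.

Given $O$, the units are independent, each with its single-unit conditional law given $O_i$. This is clear under \textbf{D1} and \textbf{D2}. Under \textbf{D3}, the probability of the realised sample $A$ is a function of $O$ and cancels from the conditional density. Apply the preceding law of large numbers to the conditional variances and to the conditional second moments above a fixed truncation level. The Lindeberg--Feller theorem then gives the claim about $Y_N$.

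Let a superscript $W$ select the coordinates of $W$. For any vector $a$,
\[
E\exp\{\mathrm ia^T(X_N^W+Y_N^W)\}=E\exp(\mathrm ia^TX_N^W)\,\exp\{-\tfrac12a^TE\Var(W_1\mid O_1)a\}+o(1).
\]
The $W_i$ are independent and identically distributed, so the left side tends to $\exp\{-\frac12a^T\Var(W)a\}$. Dividing gives the limit of $X_N^W$. By Lemma \ref{lem:alg}, the remaining coordinate of $X_N$ equals its $S$ coordinate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}(a)]
We first work under the true law. Almost surely, the conditions of Theorem \ref{thm:main} hold for all large $N$, so we may apply it given the population. Put $Q_0(f)=N^{-2}\sum_\U E\{\xi_i(f)^2\mid\mathcal P_i\}$, with $f$ held fixed inside the expectation. Under \textbf{D1} and \textbf{D2}, $Q=Q_0$. Under \textbf{D3}, $Q=\{1+o(1)\}Q_0$ uniformly in $f$, because $\rho=0$ and the factors $d_i-1\ge c$ converge uniformly.

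Fix a finite combination $f$ of dictionary elements with $M_\infty(f)=0$. Such combinations approximate $f^*$ arbitrarily well in $L^2$, since a small violation of the constraint can be corrected by a small term $(0,z^T\gamma,0,0)$. A further correction of this kind, with $\gamma\to0$ almost surely, makes $M(f)=0$. As $\eps\to0$, we get $\limsup N\sigma_N^2\le E\xi(f)^2$. Therefore, almost surely,
\begin{equation}\label{eq:upper}
\limsup NQ_0(f^\circ)\le\limsup N\sigma_N^2\le V_*,\qquad\|\beta^\circ\|^2=O(1/\eps).
\end{equation}

Define the affine functional
\[
\chi_i(f)=E\bigl[\xi_i^*\{\xi_i(f)-\xi_i^*\}+(1-\pi_i)b^Tz_ie_i(f)\bigm|\mathcal P_i\bigr].
\]
For fixed $f$ these variables are independent and identically distributed, with mean zero by \eqref{eq:orth}. The differences $\chi_i(f_j)-\chi_i(0)$ have uniformly bounded second moments. By Cauchy--Schwarz and \eqref{eq:upper},
\[
N^{-1}\sum_\U\chi_i(f^\circ)=o_p(1)+O_p[\{K/(\eps N)\}^{1/2}]=o_p(1).
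\]
Since $M(f^\circ)=0$, expanding the square gives
\[
NQ_0(f^\circ)=NQ_0(f^*)+\frac1N\sum_\U E[\{\xi_i(f)-\xi_i^*\}^2\mid\mathcal P_i]\Big|_{f=f^\circ}+o_p(1).
\]
The first term on the right tends to $V_*$. By \eqref{eq:upper}, the second is $o_p(1)$ and $NQ(f^\circ)\overset p\to V_*$. Lemma \ref{lem:var}, applied to $f^\circ-f^*$ with $y=0$, now gives $L(f^\circ)-L(f^*)=o_p(N^{-1/2})$.

Under \textbf{D1} and \textbf{D2}, $L(f^*)=N^{-1}\sum_\U\xi_i^*$. Under \textbf{D3} the two differ by
\[
N^{-1}\sum_{A\setminus B}\{d_i-d(t_i,0)\}\phi_iw_i .
\]
Here $\bar d$ depends only on $t$ and $(1-\pi)\phi=\omega/(\bar d-1)$, so $E(\phi w\mid t,\delta=0)=0$ by \eqref{eq:foc}. Given the frame, the data in $B$ and the set $A$, the summands are independent and centred. The difference is thus $o_p(N^{-1/2})$. Theorem \ref{thm:main} yields
\begin{equation}\label{eq:final}
\sqrt N(\mv-\mu_y)=N^{-1/2}\sum_\U\xi_i^*+o_p(1),\qquad N\hat Q(\hat f)=V_*+o_p(1).
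\end{equation}

Any smooth path has a score of the form $S'=a(\mathcal P)+(\delta-\pi)z^T\gamma$, and $E(\xi^*S')=0$ by \eqref{eq:scores}. The sampling rule cancels from the likelihood ratio. By Theorem 7.2 of van der Vaart (1998), differentiability in quadratic mean implies
\begin{equation}\label{eq:lan}
\log\frac{dP_{N,s}}{dP_{N,0}}=\frac s{\sqrt N}\sum_\U S_i'-\frac{s^2}2ES'^2+o_p(1).
\end{equation}
Lemma \ref{lem:clt} with $W=(S,S')^T$ shows that the sums in \eqref{eq:final} and \eqref{eq:lan} are asymptotically jointly normal and uncorrelated. By contiguity and Le Cam's third lemma, \eqref{eq:final} and the limit $\mathcal N(0,V_*)$ persist under $P_{N,s}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}(b)]
Multiply the law of $(x,y)$ by $1+\frac12\sin(2\tau S_1)$ and normalise it, and take $\theta=\theta_0-\tau b$. Under \textbf{D1}, also multiply the law of $d$ given $x$ by $1+(d-\bar d)\sin(2C\tau G)/(2C)$, where $|d-\bar d|\le C$. This factor has conditional mean one. The resulting laws lie in the model. Near $\tau=0$ their density ratio is bounded above and below, and is Lipschitz in $\tau$ with a square-integrable constant. By dominated convergence the path is smooth with score $S$, so \eqref{eq:lan} holds with $S'=S$.

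Apply Lemma \ref{lem:clt} with $W=S$. Both coordinates of $X_N$ converge to the same variable $X\sim\mathcal N(0,V_1)$, where $V_1=\Var E(\xi_1^*\mid O_1)$. Since $E(\xi^*S)=0$, the conditional limit $(Y,Y')$ of $Y_N$ has
\[
\Var Y=V_*-V_1,\qquad\Var Y'=ES^2-V_1,\qquad\Cov(Y,Y')=-V_1 .
\]
The quantity $\mu_y+N^{-1}\sum_\U\xi_i^*$ is a function of $O$. Hence $\sqrt N(T_N-\mu_y)=U_N+Y_{N,1}$, where $U_N$ is a function of $O$ and $Y_{N,1}$ is the first coordinate of $Y_N$. Every subsequence has a further subsequence along which $(U_N,X_N,Y_N)$ converges in law, with the limit $U$ of $U_N$ taking values in $[-\infty,\infty]$. By Lemma \ref{lem:clt}, $(Y,Y')$ is independent of $(U,X)$.

Extend $\ell$ continuously to $\pm\infty$. The likelihood ratios are uniformly integrable, because their limit has mean one. Along the subsequence, for every $s$,
\begin{align*}
E_{N,s}\,\ell\{\sqrt N(T_N-\mu_y)\}&\to E\bigl[\ell(U+Y)\exp\{s(X+Y')-s^2ES^2/2\}\bigr]\\
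&=E\bigl[\ell(U-sV_1+Y)\exp(sX-s^2V_1/2)\bigr].
\end{align*}
The equality holds because exponential tilting by $sY'$ shifts $Y$ by $-sV_1$.

Integrate over $s$ with respect to $\mathcal N(0,\nu^2)$. Given $(U,X)$, the resulting weight on $s$ is a multiple of a normal density with variance $(V_1+\nu^{-2})^{-1}$, and the multiple has expectation one. Under the normalised weight, $U-sV_1+Y$ is a shifted normal variable with variance
\[
V_\nu=V_*-V_1+\frac{V_1^2}{V_1+\nu^{-2}} .
\]
Shifting a centred normal variable cannot decrease the expectation of $\ell$ (Anderson's inequality). By bounded convergence, and since the subsequence was arbitrary, the risk averaged over $s$ has lower limit at least $E\ell\{\mathcal N(0,V_\nu)\}$. This average exceeds the supremum over $|s|\le s_0$ by at most $\|\ell\|_\infty P\{|\mathcal N(0,\nu^2)|>s_0\}$. Let $s_0\to\infty$ and then $\nu\to\infty$, noting that $V_\nu\to V_*$.
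\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:strict}]
The coefficients of $f^{q,\lambda}$ converge almost surely, giving a limit $f=(Ey,\pi qz^T\gamma,\lambda z^T\gamma,0)$ with $M_\infty(f)=0$. Also $N\Var L(f^{q,\lambda})\to E\xi(f)^2$. Put $\Delta_k=Ey-k^*$ and $\Delta_g=\pi qz^T\gamma-\phi w$. By \eqref{eq:orth},
\[
E\xi(f)^2-V_*=E\{\xi(f)-\xi^*\}^2\ge E\{r(\Delta_k+\Delta_g)^2\}+E\{(1-\pi)(\bar d-1)\Delta_g^2\}.
\]
If this vanishes, then $k^*=Ey$ and $w=\pi qz^T\gamma/\phi$ almost surely. In that case $m-Ey=w-\pi z^Tb$ lies in the stated span.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parskip}{3pt}

Ang, L., Clark, R., Loong, B. and Holmberg, A. (2026). Overlap-excluded estimation of participation probabilities for non-probability samples. arXiv preprint, November 2026.

Beaumont, J.-F., Bosa, K., Brennan, A., Charlebois, J. and Chu, K. (2024). Authors' response to comments: Some new developments on likelihood approaches to estimation of participation probabilities for non-probability samples. \emph{Survey Methodology} 50(1).

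Cao, W., Tsiatis, A. A. and Davidian, M. (2009). Improving efficiency and robustness of the doubly robust estimator for a population mean with incomplete data. \emph{Biometrika} 96, 723--734.

Chang, T. and Kott, P. S. (2008). Using calibration weighting to adjust for nonresponse under a plausible model. \emph{Biometrika} 95, 555--571.

Chen, Y., Li, P. and Wu, C. (2020). Doubly robust inference with nonprobability survey samples. \emph{Journal of the American Statistical Association} 115, 2011--2021.

Chiba, H. and Morikawa, K. (2026). Semiparametric efficient inference under non-informative complex survey designs. arXiv:2609.17288.

Godambe, V. P. and Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations, I. \emph{Annals of Mathematical Statistics} 36, 1707--1722.

Kim, J. K. and Kwon, Y. (2024). Comments on ``Exchangeability assumption in propensity-score based adjustment methods for population mean estimation using non-probability samples''. \emph{Survey Methodology} 50(1).

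Kim, J. K. and Tam, S.-M. (2021). Data integration by combining big data and survey sample data for finite population inference. \emph{International Statistical Review} 89, 382--401.

Kim, J. K. and Wang, Z. (2019). Sampling techniques for big data analysis. \emph{International Statistical Review} 87, S177--S191.

Leedy, C. and Kim, J. K. (2026). Data integration using propensity score weighting under missing at random. arXiv:2611.03353.

Montanari, G. E. (1987). Post-sampling efficient QR-prediction in large-sample surveys. \emph{International Statistical Review} 55, 191--202.

Morikawa, K. and Kim, J. K. (2026). Semiparametric efficient data integration using the dual-frame sampling framework. arXiv:2601.08707.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association} 89, 846--866.

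Rubin, D. B. and van der Laan, M. J. (2008). Empirical efficiency maximization: improved locally efficient covariate adjustment in randomized experiments and survival analysis. \emph{International Journal of Biostatistics} 4(1).

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Wang, L., Valliant, R. and Li, Y. (2021). Adjusted logistic propensity weighting methods for population inference using nonprobability volunteer-based epidemiologic cohorts. \emph{Statistics in Medicine} 40, 5237--5250.

Wu, C. (2022). Statistical inference with non-probability survey samples. \emph{Survey Methodology} 48, 283--311.

Zhang, C.-H. (2005). Estimation of sums of random variables: examples and information bounds. \emph{Annals of Statistics} 33, 2022--2041.

\endgroup
\end{document}
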